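\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Equilibrium portfolios under beliefs-dependent power utilities\\ when the bear market begins with a crash}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies an investor who averages certainty equivalents conditioned on the terminal market regime, when the stock price drops on entry into the bear regime. There are finitely many regimes, all switching rates are positive, and the utilities are power functions with relative risk aversion above one. We determine all equilibria among bounded, continuous, wealth-independent investment proportions that keep wealth positive and expected utilities finite. There is exactly one equilibrium, a continuum, or none, according to explicit thresholds that do not involve the horizon. A continuum is parametrized by a product of intervals, and it can occur when all regimes have the same risk aversion. In all but one of its members, the investor comes to stake almost her entire wealth, in some regime, on the absence of a crash. Existence can fail only if bear-market risk aversion exceeds that of every other regime by at least one. Finally, averaging the certainty equivalents with any relative risk aversion $\rho\in(0,1]$ restores both existence and uniqueness in the same class.
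\end{abstract}

\noindent\textbf{Key words.} Portfolio selection, Beliefs-dependent utilities, Regime-switching, Crash risk, Time-inconsistency, Multiple equilibria

\noindent\textbf{MSC codes.} 93E20, 91G10, 34A12

\section{Introduction}

Since \citet{Merton}, much of portfolio theory has dealt with investment opportunities that change over time, and a finite Markov chain of regimes is one of the simplest ways to describe them. Attitudes to risk appear to move with the regime too; see \citet{Gordon} and \citet{Guiso}. Utilities of different regimes have no common unit. \citet{CGL} therefore convert each of them into money, as \citet{DS} did for a static random risk aversion, and use the objective
\begin{equation}\label{intro}
\sum_j \mathbb P(\epsilon_T=j\mid\epsilon_t)\,(u^j)^{-1}\Big(\E\big[u^j(X_T)\mid \mathcal F_t,\ \epsilon_T=j\big]\Big).
\end{equation}
Here $\epsilon$ is the regime, $X_T$ is terminal wealth and $u^j$ is the utility of regime $j$. The objective is time-inconsistent, so one looks for equilibria in the sense of \citet{Strotz}, \citet{EL} and \citet{BKM}.

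In \citet{CGL} a change of regime leaves the stock price where it was. We ask what happens if the bear market begins with a crash. Price jumps at switching times are familiar in time-consistent problems; see \citet{LS} and \citet{Ding}. They play a special role in \eqref{intro}, because the investor is averse to risk given $\epsilon_T$ but neutral to the risk carried by $\epsilon_T$. A crash allows her to bet on $\epsilon_T$. She then dislikes uncertainty about what a crash will cost, but not the possibility of the crash beyond its expected cost. Each self therefore wants a crash exposure close to that of the later selves, and their choices can become self-fulfilling.

The closest results concern continuous prices. For static random risk aversion, \citet{LWX} prove existence and uniqueness under moment and boundedness assumptions. \citet{CLWX} find all deterministic equilibria; in their model multiplicity requires risk aversion with infinite mean. \citet{Aquino} condition on the terminal value of a diffusion correlated with the stock, and give a verification theorem and numerical solutions. Like \citet{BS}, they apply an outer function to the certainty equivalents, a device that we borrow. Under smooth ambiguity, \citet{GGX} obtain a sharp existence threshold among affine strategies and show that enough ambiguity aversion restores existence. Equilibrium ODEs that are singular at maturity also arise for rank-dependent utility \citep{HJZ}, where they can have many solutions \citep{WXZ}.

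We consider $N$ regimes with positive switching rates, power utilities with risk aversions above one, and the wealth-independent strategies of Definition \ref{adm}. In this setting our contributions are the following.

(1) We find every equilibrium, including at the borderline parameter values (Theorem \ref{main}). This gives necessary and sufficient conditions for existence and for uniqueness. Both can fail on arbitrarily short horizons although risk aversion takes finitely many values. There can be up to $N-1$ free parameters, even if risk aversion is constant. Without crashes, the theorem gives existence and uniqueness for every $N$.

(2) We show that the multiplicity can matter far from maturity. Suppose that there is a continuum, and that bear-market risk aversion exceeds all the others by at least one. Then, at any given date before maturity, some equilibria make the certainty equivalent of the bear outcome arbitrarily small.

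(3) We trace both failures to the linear average in \eqref{intro}. An outer utility with any relative risk aversion $\rho\in(0,1]$ yields exactly one equilibrium, and letting $\rho\downarrow0$ selects one point of the continuum (Theorem \ref{cure}).

Section \ref{s2} sets up the model. Section \ref{s3} characterizes equilibria by ODEs and shows that their solutions do not explode. Section \ref{s4} contains the classification, Section \ref{s5} its economic interpretation, and Section \ref{s6} concludes.

\section{Financial model and problem formulation}\label{s2}

\subsection{The financial model}
Fix $T>0$. Let $\epsilon$ be an observable Markov chain on $S=\{1,\dots,N\}$, $N\ge2$, with generator $Q=(q_{ik})$. We assume that $q_{ik}>0$ for $i\ne k$, and write $\lambda_i=-q_{ii}$ and $p_{ij}(\tau)=(e^{\tau Q})_{ij}$. Let $W$ be an independent Brownian motion, and let $\{\mathcal F_t\}$ be the augmented filtration of $(\epsilon,W)$.

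Regime $N$ is the bear regime, and $\mathcal N^i$ counts the switches from $i$ to $N$. The bond earns the rate $r_{\epsilon_t}$, and the stock price follows
\[
dP_t=P_{t-}\Big(\mu_{\epsilon_t}dt+\sigma_{\epsilon_t}dW_t-\sum_{i<N}L_i\,d\mathcal N^i_t\Big),
\]
where $r_i,\mu_i\in\mathbb R$, $\sigma_i>0$ and $L_i\in[0,1)$. Put $L_N=0$, $b_i=\mu_i-r_i$ and $S_c=\{i:L_i>0\}$. The market of \citet{CGL} corresponds to $S_c=\emptyset$. Throughout,
\[
u^j(x)=\frac{x^{1-\alpha_j}}{1-\alpha_j},\qquad \alpha_j>1,\quad j\in S.
\]

\subsection{The wealth process and trading strategy}
We use the remaining time $\tau=T-t$. A strategy $\pi=(\pi_i)_{i\in S}$ invests the proportion $\pi_i(\tau)$ of wealth in the stock in regime $i$, so that
\[
\frac{dX_t}{X_{t-}}=r_{\epsilon_t}dt+\pi_{\epsilon_{t-}}(T-t)\Big(\frac{dP_t}{P_{t-}}-r_{\epsilon_t}dt\Big).
\]
The fraction of wealth that survives a crash is $z_i=1-L_i\pi_i$. We write $z_{iN}=z_i$, and $z_{ik}=1$ for $k<N$. Define
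\begin{equation}\label{Fc}
F_{ij}(\tau)=\E\big[(X_T/x)^{1-\alpha_j}\one_{\epsilon_T=j}\mid X_t=x,\ \epsilon_t=i\big],
\qquad c_{ij}=\Big(\frac{F_{ij}}{p_{ij}}\Big)^{1/(1-\alpha_j)}.
\end{equation}
Thus $xc_{ij}$ is the certainty equivalent given $\epsilon_T=j$.

\begin{definition}\label{adm}
A strategy is \emph{admissible} if
(i) each $\pi_i$ is bounded and continuous on $(0,T]$, with $z_i>0$; and
(ii) $F_{ij}(\tau)<\infty$ for all $i,j,\tau$.
\end{definition}

\subsection{The objective and equilibrium strategy}
Let $\Phi_\rho(x)=x^{1-\rho}/(1-\rho)$ for $\rho\in[0,1)$, and $\Phi_1=\log$. The objective is
\begin{equation}\label{J}
J^\pi(t,x,i)=\sum_{j}p_{ij}(T-t)\,\Phi_\rho\Big((u^j)^{-1}\big(\E[u^j(X_T)\mid X_t=x,\epsilon_t=i,\epsilon_T=j]\big)\Big).
\end{equation}
Our main interest is $\rho=0$, which is \eqref{intro}.

A \emph{deviation} is a bounded predictable proportion $\varpi$ such that $1-L_{\epsilon_{s-}}\varpi_s$ is bounded below by a positive constant. It may depend on wealth and on the past. Let $\pi^h$ follow $\varpi$ on $[t,t+h)$ and $\pi$ afterwards.

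\begin{definition}\label{eq}
An \emph{equilibrium} is an admissible $\pi$ such that, for all $(t,x,i)\in[0,T)\times(0,\infty)\times S$ and all deviations,
\[
\limsup_{h\downarrow0}\frac{J^{\pi^h}(t,x,i)-J^\pi(t,x,i)}{h}\le0.
\]
\end{definition}

All statements of uniqueness or nonexistence below refer to this class.

\section{Verification theorem}\label{s3}

\subsection{A necessary and sufficient condition}
Put $g_{ij}(\varpi)=r_i+b_i\varpi-\frac12\alpha_j\sigma_i^2\varpi^2$.

\begin{lemma}\label{linear}
If $\pi$ is admissible, then $F$ is continuous on $[0,T]$, has positive $C^1$ entries on $(0,T]$, and solves
\begin{equation}\label{ode}
F_{ij}'=\big[(1-\alpha_j)g_{ij}(\pi_i)-\lambda_i\big]F_{ij}+\sum_{k\ne i}q_{ik}z_{ik}^{1-\alpha_j}F_{kj},\qquad F_{ij}(0)=\one_{i=j}.
\end{equation}
If $\pi$ satisfies Definition \ref{adm}(i) and every $z_i^{1-\alpha_j}$ is integrable on $(0,T]$, then $\pi$ is admissible and $F$ is the only solution of \eqref{ode}.
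\end{lemma}

\begin{proof}
Let $A_{ij}$ be the bounded coefficient in square brackets. Conditioning on the first switch gives, in $[0,\infty]$,
\[
F_{ij}(\tau)=\one_{i=j}\,e^{\int_0^\tau A_{ij}}+\int_0^\tau e^{\int_u^\tau A_{ij}}\sum_{k\ne i}q_{ik}z_{ik}(u)^{1-\alpha_j}F_{kj}(u)\,du.
\]
If $F(T)$ is finite, the integrands are integrable, and the first assertion follows. Under the second hypothesis the Picard series of this equation converges. Its $n$th term is the contribution to $F$ of the paths with $n$ switches, so $F$ is finite. Gronwall's inequality gives uniqueness.
\end{proof}

Define
\[
w_{ij}=p_{ij}c_{ij}^{1-\rho},\qquad w_i=\sum_jw_{ij},\qquad \bar\alpha_i=\sum_j\frac{w_{ij}}{w_i}\alpha_j .
\]

\begin{theorem}[Verification theorem]\label{ver}
An admissible $\pi$ is an equilibrium if and only if, for all $i\in S$ and $\tau\in(0,T]$,
\begin{equation}\label{foc}
b_i-\bar\alpha_i\sigma_i^2\pi_i=q_{iN}L_iY_i,
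\end{equation}
where
\begin{equation}\label{Y}
Y_i=\frac1{w_i}\sum_jF_{Nj}\,c_{ij}^{-\rho}\Big(\frac{c_{ij}}{z_i}\Big)^{\alpha_j}
=\sum_j\frac{w_{ij}}{w_i}\frac{F_{Nj}}{F_{ij}}z_i^{-\alpha_j}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $(t,x,i)$, a deviation, and $h<\tau/2$. Set
\[
\Gamma_{kj}(\tau,\varpi)=\big[g_{kj}(\varpi)-g_{kj}(\pi_k)\big]F_{kj}
+q_{kN}F_{Nj}\frac{(1-L_k\varpi)^{1-\alpha_j}-z_k^{1-\alpha_j}}{1-\alpha_j}.
\]
Under $\pi^h$, the Markov property gives
\[
E_j(h):=\E[u^j(X_T)\one_{\epsilon_T=j}]=\E[u^j(X_{t+h})F_{\epsilon_{t+h},j}(\tau-h)].
\]
On $[t,t+h]$ the suprema of $X$ and $1/X$ have moments of all orders. Hence It\^o's formula and \eqref{ode} yield
\[
E_j(h)-E_j(0)=\E\int_t^{t+h}X_s^{1-\alpha_j}\Gamma_{\epsilon_s,j}(T-s,\varpi_s)\,ds .
\]
Let $\vartheta$ be the first switching time after $t$. At a cost $o(h)$, we may stop the integral at $\vartheta$ and replace $(X_s,T-s)$ by $(x,\tau)$. The objective is a smooth function of $(E_j)_j$, with partial derivatives $(xc_{ij})^{\alpha_j-\rho}$ at $h=0$. Therefore
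\[
J^{\pi^h}-J^\pi=x^{1-\rho}\,\E\int_t^{(t+h)\wedge\vartheta}H(\varpi_s)\,ds+o(h),\qquad
H(\varpi)=\sum_jc_{ij}^{\alpha_j-\rho}\Gamma_{ij}(\tau,\varpi).
\]
So $H\le0$ on $\{\varpi:L_i\varpi<1\}$ is sufficient. It is also necessary, by taking deviations that are constant up to $\vartheta$ and zero afterwards. The function $H$ is strictly concave and $H(\pi_i)=0$. Thus $H\le0$ is equivalent to $H'(\pi_i)=0$, which is \eqref{foc}.
\end{proof}

\begin{remark}
With $U_j(x)=(x^{1-\alpha_j}-1)/(1-\alpha_j)$ and $p'=Qp$, the differential equation in \eqref{ode} becomes
\begin{equation}\label{bridge}
\frac{c_{ij}'}{c_{ij}}=g_{ij}(\pi_i)+\sum_{k\ne i}\frac{q_{ik}p_{kj}}{p_{ij}}\,U_j\Big(\frac{z_{ik}c_{kj}}{c_{ij}}\Big).
\end{equation}
The coefficients $q_{ik}p_{kj}/p_{ij}$ are the rates of the chain conditioned on $\epsilon_T=j$; \citet{Aquino} use the analogous conditioned diffusion. The arXiv version of \citet{CGL} uses the unconditioned rates $q_{ik}$ at this point. Our ODEs therefore differ from theirs even when $S_c=\emptyset$, and we do not use their theorems.
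\end{remark}

\subsection{The equilibrium feedback function and global continuation}
Fix $\tau>0$ and a matrix $F$ with positive entries. The left side of \eqref{foc} is affine and strictly decreasing in $\pi_i$. The right side is zero if $L_i=0$, and otherwise increases to $\infty$ as $z_i\downarrow0$. Hence \eqref{foc} has exactly one root with $z_i>0$, and it is smooth in $(\tau,F)$. Substituting it into \eqref{ode} gives a smooth system on $(0,\infty)\times(0,\infty)^{N\times N}$, which we call the \emph{equilibrium ODE}.

We record two facts. Let $D_j=\sum_{k<N}F_{kj}$ and $\underline q=\min_{i\ne k}q_{ik}$. Since $g_{ij}$ is bounded above on $\mathbb R$, there is a constant $C_0$, depending only on the model, such that
\begin{equation}\label{lower}
F_{ij}'\ge-C_0F_{ij}+\underline qD_j .
\end{equation}
Also, by \eqref{Fc}, the crash term of \eqref{ode} satisfies
\begin{equation}\label{key}
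z_i^{1-\alpha_j}F_{Nj}=F_{Nj}^{1/\alpha_j}\Big[F_{Nj}\Big(\frac{c_{ij}}{z_i}\Big)^{\alpha_j}\Big]^{1-1/\alpha_j}\frac{F_{ij}}{p_{ij}} .
\end{equation}
Below, $C$ and $\delta$ are positive constants that may change from line to line.

\begin{proposition}\label{global}
Every solution of the equilibrium ODE started at some $\tau_0>0$ extends to $[\tau_0,\infty)$.
\end{proposition}

\begin{proof}
Consider a solution on $[\tau_0,\tau_1)$ with $\tau_1<\infty$. We show that $F$ stays in a compact subset of $(0,\infty)^{N\times N}$. The $p_{ij}$ are bounded away from zero on this interval.

\textbf{Step 1: The strategy is bounded.} This is clear from \eqref{foc} for $i\notin S_c$, and in particular for $i=N$. Put $M_j(\tau)=1+\int_{\tau_0}^\tau D_j$. From \eqref{lower} and $F_{Nj}'\le C(F_{Nj}+D_j)$ we get
\begin{equation}\label{M}
F_{ij}\ge M_j/C\quad(i\in S),\qquad F_{Nj}\le CM_j .
\end{equation}
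Let $i\in S_c$. If $\pi_i\le0$, then $z_i\ge1$, so $Y_i\le C$ by \eqref{Y}, and \eqref{foc} gives $\pi_i\ge-C$. Since $\pi_i<1/L_i$, both $\pi_i$ and $Y_i$ are bounded.

\textbf{Step 2: Some $M_j$ is bounded.} Put $n_j=(\log M_j)/(\alpha_j-1)$ and $n=\min_jn_j$. By \eqref{M}, $c_{ij}\le Ce^{-n}$. For $i\in S_c$, Step 1 then gives
\begin{equation}\label{zb}
F_{Nj}(c_{ij}/z_i)^{\alpha_j}\le Cw_ic_{ij}^\rho\le Ce^{-n}.
\end{equation}
By \eqref{key} and \eqref{M}, the crash term is at most $Ce^{(1-1/\alpha_j)(n_j-n)}F_{ij}$. For $i\notin S_c$ we have $F_{Nj}\le CF_{ij}$. Summing \eqref{ode} over $i<N$ gives
\begin{equation}\label{D}
D_j'\le Ce^{n_j-n}D_j .
\end{equation}

Suppose that $n$ is unbounded. Choose $\Delta$ with $e^{(\alpha_j-1)\Delta}\ge3$ for all $j$, and define $t_k$ by $n(t_k)=k\Delta$. Then $t_{k+1}-t_k\to0$. Given $k$, choose $j$ with $n_j(t_k)=k\Delta$, and $t'\in(t_k,t_{k+1}]$ with $n_j(t')=(k+1)\Delta$. On $[t_{k-1},t']$ we have $n_j-n\le2\Delta$. For large $k$, \eqref{D} therefore gives $D_j\ge D_j(t_k)/\sqrt2$ on $[t_{k-1},t_k]$ and $D_j\le\sqrt2D_j(t_k)$ on $[t_k,t']$. Consequently
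\[
\sqrt2D_j(t_k)(t_{k+1}-t_k)\ge M_j(t')-M_j(t_k)\ge2M_j(t_k)\ge\sqrt2D_j(t_k)(t_k-t_{k-1}).
\]
The positive numbers $t_{k+1}-t_k$ are eventually nondecreasing, a contradiction. So $n$ is bounded. As each $n_j$ increases, one of them is bounded.

\textbf{Step 3: Conclusion.} For this $j$, \eqref{D} and \eqref{M} bound the $j$th column of $F$ above and away from zero. Then \eqref{zb} bounds each $z_i$ away from zero. Hence \eqref{ode} has bounded coefficients and $F$ is bounded. The lower bound is in \eqref{M}.
\end{proof}

\section{Classification of the equilibria}\label{s4}

\subsection{Main results}
Put
\[
\gamma=\alpha_N,\qquad a=\max_{j<N}\alpha_j,\qquad B=\sum_{j<N:\ \alpha_j=a}q_{Nj},
\]
\[
\phi(y)=\frac{1-y^{1-1/\gamma}}{\gamma-1},\qquad
\kappa^*=\Big(\max\Big\{1-\frac{\gamma-1}{a},\,0\Big\}\Big)^{\gamma/(\gamma-1)}\in[0,1).
\]
Thus $\kappa^*>0$ exactly when $\gamma<a+1$, and then $\phi(\kappa^*)=1/a$. For $i\in S_c$ put
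\[
\kappa_i=\frac{b_i-\alpha_i\sigma_i^2/L_i}{q_{iN}L_i},\qquad
\nu_i=\frac{\alpha_i\sigma_i^2}{q_{iN}L_i^2},\qquad
m_i=\frac{b_i-q_{iN}L_i}{\alpha_i\sigma_i^2},
\]
so that $1-L_im_i=(1-\kappa_i)/\nu_i$. Finally, let
\[
I=\{i\in S_c:\kappa^*<\kappa_i<1\},\qquad \beta_i=\phi(\kappa_i)\in(0,1/a)\quad(i\in I).
\]

\begin{theorem}\label{main}
In the model of Section \ref{s2}, let $\rho=0$.
\begin{enumerate}
\item[(a)] There is no equilibrium if and only if $\gamma\ge a+1$ and $\kappa_i\ge1$ for some $i\in S_c$.
\item[(b)] In all other cases, the limits
\[
\theta_i=\lim_{\tau\downarrow0}\tau^{-\beta_i}\big(1-L_i\pi_i(\tau)\big),\qquad i\in I,
\]
define a bijection from the set of equilibria onto $[0,\infty]^I$ if $\gamma<a+1$, and onto $(0,\infty]^I$ if $\gamma\ge a+1$. In particular, the equilibrium is unique if and only if $I=\emptyset$.
\item[(c)] Let $\pi$ be an equilibrium and $i\in S_c$. If $\kappa_i\le\kappa^*$, or if $i\in I$ and $\theta_i=\infty$, then $\pi_i(0+)=m_i<1/L_i$. Otherwise $\pi_i(0+)=1/L_i$. If $\kappa_i\ge1$, or if $i\in I$ and $\theta_i=0$, then
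\[
1-L_i\pi_i(\tau)\sim\Big(\frac{B\tau}{\kappa_i-\kappa^*}\Big)^{1/a}\qquad(\tau\downarrow0).
\]
\item[(d)] Suppose that equilibria exist, $\gamma\ge a+1$ and $i\in I$. For every $k\in S$ and $\tau\in(0,T]$, we have $c_{kN}(\tau)\to0$ as $\theta_i\to0$, uniformly in the other coordinates of $\theta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{cure}
In the model of Section \ref{s2}, let $\rho\in(0,1]$. Then there is exactly one equilibrium $\pi^\rho$. For $i\in S_c$, the limit $z_i(0+)$ is the positive root of $z^{-\rho}=\kappa_i+\nu_iz$. If $\kappa_i<1$ for all $i\in S_c$, then, as $\rho\downarrow0$, $\pi^\rho$ converges uniformly on $(0,T]$ to the equilibrium of Theorem \ref{main} with $\theta_i=\infty$ for all $i\in I$.
\end{theorem}

By Proposition \ref{global}, everything is decided at the singular point $\tau=0$. We first show that each crash regime has one of three types of behavior there. We then show that the types can be prescribed independently and determine the equilibrium. From now on $s=\log\tau$, and a dot denotes $d/ds$.

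\subsection{Estimates near the terminal time}
For $i\in S_c$, condition \eqref{foc} can be written as
\begin{equation}\label{foc2}
Y_i=\kappa_i+\nu_iz_i+\nu_i\Big(\frac{\bar\alpha_i}{\alpha_i}-1\Big)(z_i-1).
\end{equation}
When $i\in S_c$ is fixed, we drop it from $\kappa_i,\nu_i,z_i$ and write
\[
G=F_{iN},\qquad c=c_{iN},\qquad y=(c/z)^\gamma,\qquad v=\tau c^{-a}.
\]

\begin{lemma}\label{apriori}
Let $\rho\in[0,1]$, and let $\pi$ be an equilibrium with $|\pi_i|\le K$ and $F_{ij}\le K$ on $(0,\tau_1]$ for all $i,j$. On this interval the following hold.
\begin{enumerate}
\item[(a)] $c_{ij}\le C$ for all $i,j$, and $F_{ij}=\one_{i=j}+O(\tau)$ for $j<N$.
\item[(b)] $c_{ij}=1+O(\tau^\delta)$, unless $i\in S_c$ and $j=N$.
\item[(c)] For $i\in S_c$,
\begin{gather}
c^{-\rho}y+Bvy^{a/\gamma}-\nu cy^{-1/\gamma}=\kappa+O(\tau^\delta),\label{red1}\\
\dot c/c=\phi(y)+O(\tau^\delta).\label{red2}
\end{gather}
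\item[(d)] For $i\in S_c$ we have $v\le C$, and $v=O(\tau^\delta)$ if $\gamma\ge a+1$. If $\rho>0$ or $\kappa\le0$, then $c\ge1/C$.
\end{enumerate}
The constants in (a) depend only on the model and $K$. The others may also depend on a positive lower bound for $\tau_1$.
\end{lemma}

\begin{proof}
We use $p_{ij}=q_{ij}\tau(1+O(\tau))$ and $\tau p_{ij}'/p_{ij}=1+O(\tau)$ for $i\neq j$.

\textbf{Step 1: The columns $j<N$.} Since $z_i\le1+K$, \eqref{ode} gives $F_{jj}\ge1/C$ and then $F_{ij}\ge\tau/C$ for all $i,j$. Hence $c_{ij}\le C$ and $w_i\le C$. By \eqref{foc},
\begin{equation}\label{terms}
F_{Nj}(c_{ij}/z_i)^{\alpha_j}\le Cc_{ij}^\rho\le C\qquad(i\in S_c,\ j\in S).
\end{equation}
For $i\notin S_c$, including $i=N$, the right side of \eqref{ode} is bounded, so $F_{ij}=\one_{i=j}+O(\tau)$ for all $j$.

Let $i\in S_c$ and $j<N$. By \eqref{key} and \eqref{terms}, the crash term is at most $C\tau^{1/\alpha_j}F_{ij}/p_{ij}$. For $i\ne j$ this gives $F_{ij}'\le C+C\tau^{1/\alpha_j-1}F_{ij}$, and hence $F_{ij}\le C\tau$ by Gronwall's inequality. So the crash term is $O(\tau^{1/a})$, whether or not $i=j$. This proves (a).

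Inserting (a) in \eqref{ode} gives $F_{ij}'=q_{ij}+O(\tau^{1/a})$ for $j<N$ and $i\ne j$. Thus (b) holds for $j<N$. Moreover, for all $i$, we have $c_{ii}=1+O(\tau)$, $w_i=1+O(\tau)$ and $\bar\alpha_i=\alpha_i+O(\tau)$.

Fix $i\in S_c$. Equation \eqref{foc2} now reads
\begin{equation}\label{foc3}
c^{-\rho}y+\sum_{j<N}F_{Nj}(c_{ij}/z)^{\alpha_j}=\kappa+\nu z+O(\tau).
\end{equation}
The $j$th summand equals $q_{Nj}\tau z^{-\alpha_j}(1+O(\tau^{1/a}))$, and it is at least $\tau z^{-\alpha_j}/C$. Hence $z\ge\tau^{1/a}/C$, and the sum is $B\tau z^{-a}+O(\tau^\delta)$. Since $\tau z^{-a}=vy^{a/\gamma}$ and $z=cy^{-1/\gamma}$, we obtain \eqref{red1}.

\textbf{Step 2: The case $\rho>0$ or $\kappa\le0$.} If $\rho>0$, then $y\le Cc^\rho$ by \eqref{terms}. Thus $z^{-1}\le Cc^{-\ell}$ with $\ell=1-\rho/\gamma$. If $\rho=0$ and $\kappa\le0$, then \eqref{foc3} gives $y\le\nu z+\tau(C-z^{-a}/C)$. The last term is negative for small $z$, so $y\le Cz$. Thus $z^{-1}\le Cc^{-\ell}$ with $\ell=\gamma/(\gamma+1)$.

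In both cases $\ell\in(0,1)$ and $z^{1-\gamma}\le C(G/\tau)^\ell$. As $G/\tau\ge1/C$, \eqref{ode} yields $G'\le C(G/\tau)^\ell$. Integrating $(G^{1-\ell})'\le C\tau^{-\ell}$ from $G(0)=0$ gives $G\le C\tau$. So $c\ge1/C$ and $v=O(\tau)$.

\textbf{Step 3: The case $\rho=0$ and $\kappa>0$.} If $\gamma<a+1$, then $z\ge\tau^{1/a}/C$ and \eqref{ode} give $G\le C\tau^{1-(\gamma-1)/a}$, which is equivalent to $v\le C$.

If $\gamma\ge a+1$, then $v=\tau c^{1-\gamma}c^{\gamma-1-a}\le CG\le C$. By \eqref{red1}, $y\ge1/C$ for $\tau\le1/C$. Since $\tau/G\le C$, \eqref{ode} gives, for any $\rho$ and $\kappa$,
\begin{equation}\label{Gdot}
\frac{\dot G}{G}=(1+O(\tau))\,y^{1-1/\gamma}+O(\tau)+R,\qquad 0\le R\le CD_N .
\end{equation}
Hence $\dot G/G\ge\delta$ for $\tau\le1/C$. Therefore $G=O(\tau^\delta)$ and $v=O(\tau^\delta)$. This completes (d).

\textbf{Step 4: The last column.} In all cases we have found $D_N=O(\tau^\delta)$. For $i<N$ outside $S_c$, this gives $F_{iN}'=q_{iN}+O(\tau^\delta)$, which completes (b). For $i\in S_c$, $y$ is bounded by \eqref{terms}, so \eqref{Gdot} and \eqref{Fc} give \eqref{red2}.
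\end{proof}

\subsection{The three types of terminal behavior}

\begin{definition}\label{type}
A \emph{type} for $i\in S_c$ is a pair $(\zeta_i,y_i^*)$ of positive numbers from the following table, subject to the condition in the second column. Its exponent is $e_i=\phi(y_i^*)$.
\[
\begin{array}{l|l|c|c|l}
\text{name}&\text{available when}&y_i^*&e_i&\zeta_i\\\hline
\text{prudent}&\rho>0\text{ or }\kappa_i<1&1&0&\text{the root of }\zeta^{-\rho}=\kappa_i+\nu_i\zeta\\
\text{gambling}&\rho=0,\ \kappa^*<\kappa_i<1&\kappa_i&\beta_i&\text{any number in }(0,\infty)\\
\text{extreme}&\rho=0,\ 0<\kappa^*<\kappa_i&\kappa^*&1/a&(B/(\kappa_i-\kappa^*))^{1/a}
\end{array}
\]
An equilibrium \emph{has} this type in regime $i$ if, for some $\delta>0$,
\[
z_i=\tau^{e_i}\big(\zeta_i+O(\tau^\delta)\big),\qquad (c_{iN}/z_i)^\gamma=y_i^*+O(\tau^\delta).
\]
\end{definition}

\begin{lemma}\label{tri}
Every equilibrium has exactly one type in each regime $i\in S_c$.
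\end{lemma}

\begin{proof}
Different types exclude each other, so we only need to find one. Lemma \ref{apriori} applies with $\tau_1=T$.

Let $\mathsf y(c,v,k)$ be the positive root of $c^{-\rho}y+Bvy^{a/\gamma}-\nu cy^{-1/\gamma}=k$. For $v\ge0$ it exists if $c>0$, and also if $\rho=0$, $c=0$ and $k>0$. It is unique and smooth up to the boundary, because the left side has positive $y$-derivative. Put $\psi(c,v)=\phi(\mathsf y(c,v,\kappa))$. Implicit differentiation gives $\psi_c<0<\psi_v$. By Lemma \ref{apriori}(a),(d), the point $(c,v,\kappa)$ stays in a compact subset of the domain of $\mathsf y$. Thus, for small $\tau$, we have $y=\mathsf y(c,v,\kappa)+O(\tau^\delta)$ and
\begin{equation}\label{planar}
\frac{\dot c}{c}=\psi(c,v)+O(\tau^\delta),\qquad \frac{\dot v}{v}=1-a\psi(c,v)+O(\tau^\delta).
\end{equation}

We use the following observation twice. Let $f$ be continuous and strictly decreasing. Suppose that, for each $M$, $\dot\xi=f(\xi)+O(e^{\delta s})$ at those $s$ where $|\xi|\le M$. Then, as $s\to-\infty$, either $\xi\to\pm\infty$, or $\xi=\xi^*+O(e^{\delta s})$ with $f(\xi^*)=0$. Indeed, near $s=-\infty$ a level at which $f\ne0$ can be crossed in only one direction, so $\xi$ has a limit in $[-\infty,\infty]$. A finite limit $\xi^*$ must be a zero of $f$. In that case $\frac{d}{ds}|\xi-\xi^*|\le Ce^{\delta s}$ almost everywhere, and we integrate from $-\infty$.

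First take $\xi=\log c$ and $f(\xi)=\psi(e^\xi,0)$, noting that $v=O(\tau)$ where $\xi$ is bounded. A finite limit gives $y\to1$ and the prudent type. Otherwise $c\to0$, and Lemma \ref{apriori}(d) forces $\rho=0$ and $\kappa>0$.

In this case take $\xi=\log v$ and $f(\xi)=1-a\psi(0,e^\xi)$, noting that $c=O(\tau^{1/a})$ where $\xi$ is bounded. Suppose that $v\to v^*\in(0,\infty)$. Then $y$ tends to a positive root of $\phi=1/a$. So $\kappa^*>0$, $y\to\kappa^*$ and $Bv^*(\kappa^*)^{a/\gamma}=\kappa-\kappa^*$. Since $\tau z^{-a}=vy^{a/\gamma}$, this is the extreme type.

As $v$ is bounded, the remaining possibility is that $c\to0$ and $v\to0$. Put $\beta=\psi(0,0)=\phi(\kappa)$. By \eqref{planar}, $(\log c)/s\to\beta$ and $(\log v)/s\to1-a\beta$, so $0\le\beta\le1/a$. Both endpoints are impossible:
\begin{itemize}
\item If $\beta=0$, then $v=O(\tau^{1/2})$ and $\psi(c,v)\le\psi(0,v)\le Cv$. Hence $\dot c/c\le Ce^{\delta s}$. This bounds $\log c$ from below as $s\to-\infty$, contrary to $c\to0$.
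\item If $\beta=1/a$, then $c=O(\tau^{1/(2a)})$ and $1-a\psi(c,v)\le1-a\psi(c,0)\le Cc$. Hence $\dot v/v\le Ce^{\delta s}$, contrary to $v\to0$.
\end{itemize}
So $0<\beta<1/a$, which means $\kappa^*<\kappa<1$. Now $c$ and $v$ are $O(\tau^\delta)$, so $y=\kappa+O(\tau^\delta)$ and $\dot c/c=\beta+O(\tau^\delta)$. Integration gives a gambling type.
\end{proof}

\subsection{Equilibria with prescribed types}
The next lemma is a standard application of the Lyapunov--Perron method; see \citet[Chapter 13]{CL}. We include the proof because zero eigenvalues occur.

\begin{lemma}\label{perron}
Let $f$ be a $C^2$ vector field with $f(\eta^*)=0$, and suppose that no eigenvalue of $A=\nabla f(\eta^*)$ has positive real part. Let $R$ and $\nabla_\eta R$ be continuous and $O(e^{\delta s})$, uniformly for $\eta$ near $\eta^*$. Then $\dot\eta=f(\eta)+R(s,\eta)$ has exactly one solution near $s=-\infty$ that tends to $\eta^*$ at an exponential rate.
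\end{lemma}

\begin{proof}
Take $\delta'\in(0,\delta)$. We have $|e^{Au}|\le Ce^{\delta'u/2}$ for $u\ge0$. Hence a function $\xi=\eta-\eta^*=O(e^{\delta's})$ gives a solution if and only if
\[
\xi(s)=\int_{-\infty}^se^{A(s-u)}\big[f(\eta^*+\xi(u))-A\xi(u)+R(u,\eta^*+\xi(u))\big]du.
\]
Consider continuous functions in the unit ball of the norm $\sup_{s\le s_0}e^{-\delta's}|\xi(s)|$. There the bracket is $O(e^{2\delta'u}+e^{\delta u})$, and its Lipschitz constant in $\xi(u)$ is $O(e^{\delta'u})$. For sufficiently negative $s_0$, the right side is therefore a contraction of the ball. Any two exponentially convergent solutions lie in such a ball once $\delta'$ and then $s_0$ are decreased.
\end{proof}

\begin{lemma}\label{construct}
Choose a type for each $i\in S_c$. Exactly one equilibrium has these types.
\end{lemma}

\begin{proof}
\textbf{Step 1: Rescaling.} Call $(i,N)$ a \emph{crash entry} if $i\in S_c$. Put $\eta_{iN}=\tau^{-e_i}c_{iN}$ and $\eta^*_{iN}=\zeta_i(y_i^*)^{1/\gamma}$ for crash entries. For the other entries put $\eta_{ij}=c_{ij}$ and $\eta^*_{ij}=1$. Set $e_i=0$ for $i\notin S_c$. Since $e_i\le1/a$ and $e_i<1/(\gamma-1)$,
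\begin{equation}\label{exp}
(\alpha_j-1)e_i<1\qquad(i,j\in S).
\end{equation}
In Steps 1 and 2 the rescaled quantities are independent variables near their target values. Each error is a finite combination of powers of these variables and functions of $\tau$, and the stated bounds also hold for its derivatives in these variables.

Let $i\in S_c$ and $\tilde z=\tau^{-e_i}z_i$. We have $w_i=\eta_{ii}^{1-\rho}+O(\tau)$, $\bar\alpha_i=\alpha_i+O(\tau)$ and $\rho e_i=0$. So \eqref{foc2} becomes
\begin{multline}\label{scaled}
\eta_{ii}^{\rho-1}\Big[\eta_{NN}^{1-\gamma}\eta_{iN}^{\gamma-\rho}\tilde z^{-\gamma}
+\one_{e_i=1/a}\sum_{j<N:\ \alpha_j=a}q_{Nj}\eta_{Nj}^{1-a}\eta_{ij}^a\tilde z^{-a}\Big]\\
=\kappa_i+\one_{e_i=0}\,\nu_i\tilde z+O(\tau^\delta).
\end{multline}
Without the error, this equation holds at $(\eta^*,\zeta_i)$ for each of the three types. The difference of its two sides has negative $\tilde z$-derivative. By the implicit function theorem, the feedback satisfies $\tilde z=Z_i(\eta)+O(\tau^\delta)$ in $C^1$, where $Z_i$ is smooth and $Z_i(\eta^*)=\zeta_i$. The only crash entry on which $Z_i$ depends is $\eta_{iN}$, and differentiation gives
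\begin{equation}\label{elast}
0\le\frac{\partial\log Z_i}{\partial\log\eta_{iN}}\le\frac{\gamma-\rho}{\gamma}\le1 .
\end{equation}

\textbf{Step 2: The limiting system.} Multiply \eqref{bridge} by $\tau$. If $i\ne j$, the summand $k=j$ has coefficient $1+O(\tau)$. Every summand with $k\ne j$ has coefficient $O(\tau)$. In such a summand the argument of $U_j$ is at least $\tau^{e_i}/C$ if $k=N$, at least $\tau^{e_k}/C$ if $j=N$, and at least $1/C$ otherwise. By \eqref{exp}, these summands are $O(\tau^\delta)$. The equilibrium ODE therefore takes the form $\dot\eta=f(\eta)+O(e^{\delta s})$, with
\[
f_{ij}(\eta)=\begin{cases}
0,&i=j,\\
\eta_{ij}U_j(\eta_{jj}/\eta_{ij}),&i\ne j,\ (i,j)\text{ not a crash entry},\\
\eta_{iN}\big[U_N\big(Z_i(\eta)\eta_{NN}/\eta_{iN}\big)-e_i\big],&(i,j)\text{ a crash entry}.
\end{cases}
\]
Since $U_N(y^{-1/\gamma})=\phi(y)$, we have $f(\eta^*)=0$. With the entries ordered as in this display, $\nabla f(\eta^*)$ is triangular. Its diagonal elements are $0$ in the first group and $-1$ in the second. They are nonpositive in the third by \eqref{elast}. Thus Lemma \ref{perron} applies.

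\textbf{Step 3: Existence and uniqueness.} Extend the solution from Lemma \ref{perron} to $(0,T]$ by Proposition \ref{global}. Its feedback $\pi$ is bounded and continuous, with $z_i>0$. By \eqref{exp}, every $z_i^{1-\alpha_j}$ is integrable and $p_{ij}c_{ij}^{1-\alpha_j}\to\one_{i=j}$ as $\tau\downarrow0$. Lemma \ref{linear} shows that $\pi$ is admissible and that the constructed $c_{ij}$ are its certainty equivalents. By Theorem \ref{ver} it is an equilibrium, and it has the chosen types.

Conversely, any equilibrium with these types satisfies $\eta=\eta^*+O(\tau^\delta)$, by Lemma \ref{apriori}(b) and Definition \ref{type}. It agrees with the constructed one near $\tau=0$ by Lemma \ref{perron}, and then on $(0,T]$ by uniqueness for the equilibrium ODE.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{tri} and \ref{construct}, equilibria correspond bijectively to choices of types. If $\kappa_i\le\kappa^*$, only the prudent type is available. If $\kappa_i\ge1$, only the extreme type can be available, and it is so exactly when $\gamma<a+1$. If $i\in I$, the prudent type gives $\theta_i=\infty$ and the gambling types give $\theta_i=\zeta_i\in(0,\infty)$. The extreme type, available when $\gamma<a+1$, gives $\theta_i=0$. This proves (a)--(c).

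For (d), fix $k$, $\tau^*\in(0,T]$ and $K_0$. We show that $F_{kN}(\tau^*)\le K_0$ implies $\theta_i\ge1/C$. In the rest of the proof, constants do not depend on the equilibrium.

By \eqref{lower}, $D_N'\ge-C_0D_N$ and $\int_{\tau^*/2}^{\tau^*}D_N\le CK_0$. So $D_N\le C$ on $[0,\tau^*/2]$, and then $F_{NN}\le C$ there by \eqref{ode}. Let $\tau_1\le\tau^*/2$ be maximal such that $F_{lj}\le2$ on $[0,\tau_1]$ for all $l\in S$ and $j<N$. On $(0,\tau_1]$ we have $w_l\ge w_{ll}\ge1/C$, and \eqref{lower} gives $c_{lj}\le C$ for $j<N$.

Let $l\in S_c$, and suppose that $\bar z=\sup_{(0,\tau_1]}z_l\ge2$. Then \eqref{ode} gives $F_{lN}\ge\tau\bar z^{1-\gamma}/C$, that is, $c_{lN}\le C\bar z$. At a time when $z_l\ge\bar z/2$, \eqref{Y} gives $Y_l\le C$, and \eqref{foc} gives $z_l\le C$. Hence $\bar z\le C$. Thus $|\pi_l|\le C$ on $(0,\tau_1]$ for all $l$. Lemma \ref{apriori}(a) now shows that $\tau_1\ge1/C$, so all of Lemma \ref{apriori} holds with uniform constants.

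In regime $i$ we get $v=O(\tau^\delta)$. By \eqref{planar}, on an interval $(0,\tau_2]$ independent of the equilibrium,
\[
\dot c/c\le\psi(0,v)+C\tau^\delta\le\beta_i+C\tau^\delta .
\]
Since $\tau^{-\beta_i}c\to\kappa_i^{1/\gamma}\theta_i$, integration gives $c(\tau_2)\le C\theta_i$. But $F_{iN}(\tau_2)\le C$ means $c(\tau_2)\ge1/C$. So $\theta_i\ge1/C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cure}]
For $\rho>0$, the equation $\zeta^{-\rho}=\kappa_i+\nu_i\zeta$ has exactly one positive root, and the prudent type is the only type. Lemmas \ref{tri} and \ref{construct} give the first two assertions.

If all $\kappa_i<1$, the prudent types are available for every $\rho\in[0,1]$. The data $\eta^*$, $f$ and $R$ in the proof of Lemma \ref{construct} are then continuous in $\rho$, with uniform bounds. The contraction in Lemma \ref{perron} is uniform in $\rho$. It is also continuous in $\rho$ in the weighted norm, because its values are uniformly $o(e^{\delta's})$. Hence its fixed point is continuous in $\rho$. This gives uniform convergence of $\eta$, and so of $\pi^\rho$, on some interval $(0,\tau_0]$. Continuous dependence for the equilibrium ODE extends it to $[\tau_0,T]$.
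\end{proof}

\section{Economic analysis and numerical examples}\label{s5}
In this section $\rho=0$.

\subsection{The meaning of the thresholds}
A crash ruins an investor who holds the proportion $1/L_i$. The number $\kappa_i$ compares this solvency limit with two Merton fractions:
\[
\kappa_i>0\iff\frac{b_i}{\alpha_i\sigma_i^2}>\frac1{L_i},\qquad\qquad
\kappa_i<1\iff m_i<\frac1{L_i}.
\]
The first fraction ignores the crash. The second deducts its expected loss and makes no allowance for its risk. Uniqueness can fail only if the solvency limit lies between them in some regime.

The gambling types can be read as follows. Suppose that the later selves keep the fraction $z=\theta\tau^\beta$ after a crash. Near maturity the time of a crash, given that one occurs, is almost uniform. Hence $(c/z)^{\gamma-1}\approx1-(\gamma-1)\beta$. The current self values one more unit of wealth after an immediate crash at only $(c/z)^\gamma<1$, because her certainty equivalent is held down by the later and worse crashes. Close to the solvency limit, that unit costs her $\kappa_i$. Equating value and cost fixes $\beta$ and leaves $\theta$ free.

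The threshold $\kappa^*$ comes from the chance, of order $\tau$, that the market leaves the bear regime before maturity. This adds about $B\tau z^{-a}$ to the marginal value and keeps $z$ from falling below order $\tau^{1/a}$. A strategy with $z$ of that order has finite bear-market expected utility exactly when $\gamma<a+1$.

\subsection{Properties of the equilibrium strategies}
Gambling needs no risk premium. If $b_i=q_{iN}L_i$, the stock has zero expected excess return in regime $i$, and $m_i=0$, $\kappa_i=1-\nu_i$. If also $\nu_i<1-\kappa^*$, then $i\in I$. Whenever equilibria exist, the position then tends to $0$ in some of them and to $1/L_i$ in the others.

Gambling is costly for the selves close to maturity. For $i\in S_c$, Step 1 of Lemma \ref{apriori} and \eqref{ode} give $c_{ii}=1+\tau g_{ii}(\pi_i(0+))+o(\tau)$. Also $c_{iN}\to1-L_i\pi_i(0+)$ for every type, and the remaining $c_{ij}$ tend to $1$. Hence
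\[
\frac{J^\pi(T-\tau,x,i)}{x}=1+\tau\Big[r_i+\tfrac12\alpha_i\sigma_i^2\big(m_i^2-(\pi_i(0+)-m_i)^2\big)\Big]+o(\tau).
\]
For $i\in I$, an equilibrium with $\theta_i<\infty$ thus loses $\frac12\alpha_i\sigma_i^2(1/L_i-m_i)^2\tau+o(\tau)$ per unit of wealth against one with $\theta_i=\infty$. This ranking agrees with the selection in Theorem \ref{cure}.

\subsection{Two regimes}
The numerical example of \citet{CGL} has $b_1/(\alpha_1\sigma_1^2)=0.8$. So $\kappa_1<0$, and the equilibrium is unique for every crash size.

Consider instead a calmer bull market with $b_1=\sigma_1=q_{12}=0.1$ and $\alpha_1=2$. The market coefficients of the bear regime and the rate $q_{21}>0$ are arbitrary. With $L=L_1$, we have $\kappa_1=1/L-0.2/L^2$. This equals $0$ at $L=0.2$, equals $1/4$ at $L_0=2-\sqrt{3.2}\approx0.211$, and equals $1$ at $L_\pm=(1\pm\sqrt{0.2})/2$, that is, at about $0.276$ and $0.724$. Theorem \ref{main} gives the following numbers of equilibria for every horizon.
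\[
\begin{array}{l|c|c}
\text{crash size}&\alpha_2=2\ \ (\kappa^*=1/4)&\alpha_2=3\ \ (\kappa^*=0)\\\hline
0\le L\le0.2&\text{one}&\text{one}\\
0.2<L\le L_0&\text{one}&\text{continuum}\\
L_0<L<L_-&\text{continuum}&\text{continuum}\\
L_-\le L\le L_+&\text{one (extreme)}&\text{none}\\
L_+<L<1&\text{continuum}&\text{continuum}
\end{array}
\]

\section{Conclusion}\label{s6}
A crash on entry into the bear regime makes the terminal regime something the investor can bet on. For positive switching rates and power utilities with risk aversion above one, we have found all equilibria in the class of Definition \ref{adm}. Under the linear average of certainty equivalents, their set is empty, a point, or parametrized by a product of intervals. The numbers $\kappa_i$ and $\kappa^*$ decide which case holds. Under an outer risk aversion $\rho\in(0,1]$ it is always a point. The classification does not cover wealth-dependent equilibria, risk aversions of at most one, or price jumps at other transitions.

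\end{document}
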